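\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ol}{\overline}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\EFF}{EFF}
\DeclareMathOperator*{\Ave}{Ave}
\title{\bf A Sharp Efficiency Bound for Convex Block Losses with Homogeneously Censored Survival Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accelerated failure time model can be fitted to streaming data by stochastic gradient descent on the Gehan loss of blocks of $k$ records. This loss is convex, and its gradient is unbiased whatever the error and censoring distributions. We ask how much efficiency can be gained by changing the loss while keeping both properties. We allow every monotone unbiased block score of polynomial growth whose only discontinuities are jumps at ties between residuals. Suppose that the covariate vector is bounded, has a density and has dimension at least two, and that censoring on the residual scale is independent of it. Under smoothness and tail conditions, we prove an explicit lower bound, valid for every $k$, on the determinant of the sandwich covariance. The bound is sharp: convex losses tailored to the nuisance distributions approach it as $k$ grows. For Weibull lifetimes with proportional censoring, full semiparametric efficiency can be approached if and only if at most half of the records are censored. At $90\%$ censoring the best efficiency is $0.82$, against $0.75$ for the batch Gehan estimator. Under other Weibull censoring laws the best efficiency is arbitrarily close to zero.
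\end{abstract}

\section{Introduction}
Survival data that are too large for memory, or that arrive in a stream, call for estimates that can be updated from a few records at a time. Let $T$ be the survival time, $C$ the censoring time and $X$ a $p$-vector of covariates. A record is $Z=(Y,\delta,X)$, where $Y=\log(T\wedge C)$ and $\delta=\one\{T\le C\}$. The accelerated failure time model is
\begin{equation}\label{aft}
\log T=X^T\beta_0+\varepsilon ,
\end{equation}
where $\varepsilon$ is independent of $(X,C)$ and has an unknown distribution. Write $e_i(\beta)=Y_i-X_i^T\beta$. \citet{xyz} divide the records into blocks of size $k$ and apply averaged stochastic gradient descent (SGD) to the Gehan loss of a block,
\begin{equation}\label{gehan}
\frac1k\sum_{i=1}^k\sum_{j=1}^k\delta_i\{e_j(\beta)-e_i(\beta)\}_+ .
\end{equation}
They show that their estimator, called RSGD, has efficiency $1-O(1/k)$ relative to the Gehan estimator computed from all the data.

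The Gehan estimator is itself inefficient in general, so one would like a better loss than (\ref{gehan}). Two properties should be kept. The gradient should have mean exactly zero at $\beta_0$, since a bias in each block does not disappear as blocks accumulate. The loss should also be convex, so that the starting value does not matter. We study how much efficiency is compatible with these two properties.

The closest earlier work is that of \citet{fr}, who introduced the Gehan estimator and characterized the monotone members of the class of rank-test-based estimating equations. Other rank weights can be efficient \citep{tsiatis}, but they usually give nonmonotone equations, which are solved from a preliminary estimate \citep{jin}; see \citet{satten} for a recent account. For uncensored regression, \citet{feng} found the smallest covariance attainable by a convex loss of one residual. In their setting convexity costs nothing when the error density is log-concave. In the Cox model the partial likelihood of a block already gives a convex loss with unbiased gradient \citep{zeng}. None of these results bounds the efficiency of a general convex block loss in model (\ref{aft}). Such a loss need not be based on ranks, and it may use part of the block to estimate $\beta_0$ and the nuisance distributions.

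We obtain such a bound for monotone unbiased scores that are continuous apart from jumps at residual ties. Assume that $p\ge2$, that $X$ is bounded and has a density, and that the residual censoring time $\log C-X^T\beta_0$ is independent of $X$. Let $\lambda$ and $\mu$ be the hazard functions of $\varepsilon$ and of this censoring time, and let $\nu$ be the subdistribution of the uncensored residuals. Under the regularity conditions of Section 2, and with covariance matrices compared by determinant, the usual information $I=\int(\lambda'/\lambda)^2d\nu$ is replaced by
\begin{equation}\label{istar}
I^*=\min_{\kappa\ge0}\int\Big\{\frac{\lambda'}{\lambda}+\kappa\Big(\frac{\lambda'}{\lambda}-2\mu\Big)\Big\}_+^2\,d\nu .
\end{equation}
No block size gives efficiency above $I^*/I$, and convex losses designed for the given nuisance distributions come arbitrarily close to it. In contrast with the uncensored case, $I^*/I$ can be arbitrarily small for a log-concave error density.

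The censoring hazard enters for the following reason. An unbiased score must jump when a censored residual crosses an uncensored one, and these jumps determine its influence function. They therefore determine the slope of its mean. For a monotone score, that slope is at least the contribution of the same jumps, which grows with the rate of censoring. This restricts the influence function.

Section 2 gives the lower bound, and Section 3 constructs the losses that approach it. Section 4 evaluates the bound for Weibull lifetimes, and Section 5 discusses its scope. The proofs are in the Appendix.

\section{Method}
\subsection{Estimation}
Fix a compact set $\mathcal X\subset\R^p$ of possible covariate values. A \emph{block score} is a measurable function $s(\beta;z_1,\dots,z_k)\in\R^p$ of $\beta\in\R^p$ and $k\ge2$ records $z_i=(y_i,\delta_i,x_i)$. It need only be defined when the residuals $e_i(\beta)$ are distinct. Given independent blocks $D_1,D_2,\dots$ and learning rates $\gamma_n$, the averaged SGD estimate is
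\[
\wh\beta_n=\wh\beta_{n-1}-\gamma_n s(\wh\beta_{n-1};D_n),\qquad \ol\beta_n=\frac1n\sum_{i=1}^n\wh\beta_i .
\]
We call $s$ \emph{admissible} if it has the following properties.
\begin{enumerate}
\item[(S1)] Fix the $x_i$, the $\delta_i$ and a strict ordering of the residuals. On the set of $(\beta,y_1,\dots,y_k)$ that produce this ordering, $s$ is continuous and extends continuously to the closure. Also, $|s|$ is bounded by a polynomial in $|\beta|+\sum_i|y_i|$.
\item[(S2)] $\E s(\beta_0)=0$ for every $\beta_0$ and every model (\ref{aft}) satisfying Assumption A1 below.
\item[(S3)] $(\beta-\beta')^T\{s(\beta)-s(\beta')\}\ge0$ for every block.
\end{enumerate}
The gradient of (\ref{gehan}) is admissible. Property S3 holds for the gradient of any convex loss, but we do not require $s$ to be a gradient. We take $s$ to be symmetric in the records. This loses nothing, because averaging over permutations preserves S1--S3 and the mean, and does not increase the covariance.

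\subsection{Limiting covariance}
Let $R=\log C-X^T\beta_0$ and $r=e(\beta_0)=\varepsilon\wedge R$. Denote the density, survival function and hazard of $\varepsilon$ by $f$, $\ol F$ and $\lambda$. Denote those of $R$ given $X=x$ by $g(\cdot|x)$, $\ol G(\cdot|x)$ and $\mu(\cdot|x)$, with $\mu=0$ where $\ol G=0$. Put
\[
w=\lambda'/\lambda,\qquad \pi(t|x)=\ol F(t)\ol G(t|x),\qquad M(t)=\delta\one\{r\le t\}-\int_{-\infty}^{t\wedge r}\lambda(u)\,du .
\]
We use the following assumptions.
\begin{enumerate}
\item[(A1)] $X\in\mathcal X$. The density $f$ is positive and continuously differentiable, with finite Fisher information, and $g(t|x)$ is continuous in $t$. For every $m$, the function $(1+|t|)^m\{f(t)+|f'(t)|+\sup_xg(t|x)\}$ is bounded.
\item[(A2)] $p\ge2$, and $X$ has a Lebesgue density.
\item[(A3)] Censoring is \emph{homogeneous}: $R$ is independent of $X$.
\end{enumerate}
Assumption A3 holds, for example, when $\beta_0=0$ and $C$ is independent of $X$. It holds for any $\beta_0$ when the conditional hazard of $C$ is a constant multiple of that of $T$. Recall that the Fisher information of $f$ equals $\int w^2dF$ \citep{ej}.

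Let $H$ be the derivative of $\beta\mapsto\E s(\beta)$ at $\beta_0$, and let $V=\Cov\{s(\beta_0)\}$. Our results concern the sandwich covariance per record,
\[
\Omega(s)=kH^{-1}VH^{-T}.
\]
Under the usual conditions for averaged SGD, it is the limiting covariance of $\sqrt N(\ol\beta_n-\beta_0)$ with $N=nk$ \citep{pj,xyz}.

The first theorem allows censoring to depend on the covariates. In it $X'$ is an independent copy of $X$, $v^{\otimes2}=vv^T$, and $\succeq$ is the positive semidefinite order.

\begin{thm}\label{th:structure}
Let $s$ be admissible. Under Assumptions A1--A2, there is a function $J(t,x,x')=J(t,x',x)\ge0$ with the following properties.

(i) With $h(t,x)=\E\{J(t,x,X')(x-X')\pi(t|X')\}$,
\begin{equation}\label{rep}
\psi(Z_1):=k\,\E\{s(\beta_0)\mid Z_1\}=\int h(t,X_1)\,dM_1(t).
\end{equation}

(ii) Put $W(t)=\frac12J(t,X,X')\pi(t|X)\pi(t|X')(X-X')^{\otimes2}$. Then $H$ exists, and
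\begin{equation}\label{curv}
H=\int\E\{W(t)\}\lambda'(t)\,dt\ \succeq\ \int\E\big[W(t)\{\mu(t|X)+\mu(t|X')\}\big]\lambda(t)\,dt .
\end{equation}
\end{thm}

\noindent{\bf Remark 1.} The function $J$ is $k(k-1)$ times the mean coefficient of the jump in $s$ when a failure with covariate $x$ and a censored record with covariate $x'$ cross at $t$. For (\ref{gehan}), $J=k-1$. A continuous admissible score has $J=0$, and hence $H=0$. Thus a continuous monotone score with nonzero slope, such as the smoothed score of \citet{heller}, cannot be exactly unbiased in all models at any fixed block size.

\subsection{Asymptotic relative efficiency}
Under A3 we write $\pi(t)$ and $\mu(t)$, and put $\nu(dt)=\pi(t)\lambda(t)dt$, $\Sigma=\Cov(X)$ and $I=\int w^2d\nu$. The semiparametric covariance bound is $(I\Sigma)^{-1}$ \citep{rw}. Define
\[
\EFF(s)=[\det\{I\,\Sigma\,\Omega(s)\}]^{-1/p},
\]
with $\EFF(s)=0$ if $H$ is singular. When $\Omega(s)$ is a multiple of $\Sigma^{-1}$, as it is for RSGD, this is the efficiency for every linear combination of the coefficients. Let
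\[
\phi_\kappa=\{w+\kappa(w-2\mu)\}_+ ,\qquad I^*=\min_{\kappa\ge0}\int\phi_\kappa^2\,d\nu ,
\]
as in (\ref{istar}). Lemma \ref{lem:dual} shows that the minimum is attained and is positive.

\begin{thm}\label{th:bound}
Under Assumptions A1--A3, every admissible score of every block size satisfies
\[
\EFF(s)\le I^*/I .
\]
If $H$ is nonsingular, then also $\operatorname{tr}\{\Sigma\,\Omega(s)\}\ge p/I^*$. Moreover, $I^*=I$ if and only if
\begin{equation}\label{crit}
w\ge0\quad\nu\text{-almost everywhere}\qquad\text{and}\qquad 2\int w\mu\,d\nu\le\int w^2d\nu .
\end{equation}
\end{thm}

\noindent{\bf Remark 2.} The gap is caused by monotonicity. Scores satisfying only S1--S2 can have efficiency arbitrarily close to one, as noted at the end of the Appendix.

\section{Attaining the bound}
Fix a distribution of $(X,\varepsilon,R)$ satisfying A1--A3, and let $P_0$ be the resulting law of $(\varepsilon\wedge R,\delta,X)$. Fix also a compact convex set $B\subset\R^p$. We construct a loss that is convex for every block and has an unbiased gradient in every model satisfying A1. It is nearly optimal when the nuisance distributions are the given ones and $\beta_0\in B$.

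Set aside $m=\lceil\sqrt k\,\rceil$ records. Let $\beta^\circ$ minimize $m^{-2}\sum_{i,j}\delta_i(e_j-e_i)_++|\beta|^2/m$ over $B$, using only these records. For the remaining $k'=k-m$ records write
\[
r_i=y_i-x_i^T\beta^\circ,\qquad\theta=\beta-\beta^\circ,\qquad e_i=r_i-x_i^T\theta .
\]
This agrees with the earlier meaning of $r_i$ when $\beta^\circ=\beta_0$. For symmetric $C^1$ functions $a$ on $\R^2$ and $c$ on $\R^3$, define
\begin{align*}
\ell_{ij}[a]&=\delta_i\int_{-\infty}^{r_j}\one\{v>e_i+x_j^T\theta\}\,a(r_i,v)\,dv,\\
\ell_{lij}[c]&=\tfrac12\delta_l\delta_i\int_{-\infty}^{r_j}\one\{v>\max(e_l,e_i)+x_j^T\theta\}\,c(r_l,r_i,v)\,dv .
\end{align*}
The choice $a=1$ gives a summand of (\ref{gehan}). Both gradients are unbiased because two errors are exchangeable, the principle that also underlies the pairwise difference estimators of \citet{hp}.

Let $\phi\ge0$ be a $C^1$ function with compact support in $\{\pi>0\}$ such that
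\begin{equation}\label{feas}
\int\phi\,(w-2\mu)\,d\nu\ge0 ,
\end{equation}
and put $b=\phi/\pi$. Let $\omega:\R\to[0,1]$ be smooth and even, with support in $[-1,1]$ and $\omega(0)=1$. Write $\sigma(u)=1/(1+e^u)$ and $\zeta(u)=u^2/(1+u^2)$. For $0<\eta\le1$ and $\bar u=(u_1+u_2+u_3)/3$, set
\begin{align*}
a(u,v)&=b\Big(\frac{u+v}2\Big)\omega(u-v),&
c(u_1,u_2,u_3)&=\frac{2b(\bar u)}{\pi(\bar u)}\,\omega\Big(\eta^{-2}\sum_{i=1}^3(u_i-\bar u)^2\Big),\\
a_0(u,v)&=\log(1+e^{-u-v}),&
a_1(u,v)&=\zeta(v-u)\,\sigma(u+v).
\end{align*}
Here $b$ and $b/\pi$ are zero off the support of $\phi$. The weight $a$ produces the desired influence function. The weight $c$ converts the kinks between two failures into smooth curvature. The weight $a_1$ adds curvature away from $\theta=0$, and $a_0$ supplies a small margin everywhere.

These terms are convex in combination only for typical blocks, so we switch them off otherwise. Let $\Gamma_{lij}$ be the bounded Lipschitz distance between $P_0$ and the empirical law of $(r,\delta,x)$ over the $k'-3$ records other than $l,i,j$. Put $\chi_{lij}=(1-\Gamma_{lij}/\Gamma_0)_+$, where $\Gamma_0>0$. For constants $\alpha,L>0$, define
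\begin{equation}\label{loss}
\rho_k(\beta)=\Ave_{l,i,j}\Big[\chi_{lij}\big\{\ell_{ij}[a+La_1]+\ell_{lij}[c]\big\}+\alpha\,\ell_{ij}[a_0]\Big],
\end{equation}
where the average is over ordered triples of distinct records among the $k'$. Finally, average (\ref{loss}) over permutations of all $k$ records.

\subsection{Theoretical justification}
\begin{thm}\label{th:attain}
Under Assumptions A1--A3, let $\xi>0$. One can choose $\phi,\alpha,\eta,L,\Gamma_0$, depending on $P_0$, so that the following hold.

(i) For all sufficiently large $k$, the loss $\rho_k$ is convex on $\R^p$ for every block, and its gradient $s_k$ is admissible.

(ii) For every $\beta_0\in B$, under the given distribution of $(X,\varepsilon,R)$,
\[
\Omega(s_k)\longrightarrow(\wt I\,\Sigma)^{-1}\quad\text{as }k\to\infty,
\]
where $\wt I$ is a positive constant with $\wt I>I^*-\xi$.
\end{thm}

\noindent By Theorems \ref{th:bound} and \ref{th:attain},
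\[
\sup_{k}\ \sup_{s\ \rm admissible}\EFF(s)=I^*/I ,
\]
and the supremum is unchanged if $s$ is required to be the gradient of a convex loss.

\section{Numerical examples}
We assume A2 and take Weibull lifetimes. After a change of location and scale, which does not affect $I^*/I$, we have $\lambda(t)=e^t$ and $w=1$. The error density is log-concave. Both examples satisfy A1 and A3.

\subsection{Proportional censoring}
Let $\mu=\{q/(1-q)\}\lambda$ with $0<q<1$, as in \citet{kg}. The censoring proportion is $q$. Under the normalized measure $\nu/(1-q)$, the variable $U=-\log\pi(t)$ is standard exponential, and $\mu=qU$. Therefore
\[
I^*/I=\min_{\kappa\ge0}\E\{1+\kappa(1-2qU)\}_+^2 .
\]
By (\ref{crit}), \emph{admissible scores can approach full efficiency if and only if $q\le1/2$.}

For $q>1/2$ the optimal weight is proportional to $(\tau-U)_+$. The first-order condition $\E\{(\tau-U)_+(1-2qU)\}=0$ gives
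\begin{equation}\label{tau}
\tau-1+e^{-\tau}=2q\{\tau-2+(\tau+2)e^{-\tau}\},\qquad
\frac{I^*}I=\frac{(\tau-1+e^{-\tau})^2}{\tau^2-2\tau+2-2e^{-\tau}} .
\end{equation}
The batch Gehan estimator has weight $e^{-U}$, so its efficiency is $(\E e^{-U})^2/\E e^{-2U}=3/4$. Its symmetrized pair kernel has covariance $2(1-q)\Sigma$, and the projection of that kernel on one record has covariance $(1-q)\Sigma/3$. The variance formula of \citet{hoeffding} then shows that RSGD has efficiency $\frac34(k-1)/(k+1)$. Table \ref{tab} compares these values. Under heavy proportional censoring, no admissible score improves much on RSGD with a moderate block size.

\begin{table}[ht]
\caption{Efficiencies for Weibull lifetimes with proportional censoring, with (\ref{tau}) solved numerically}\label{tab}
\begin{center}
\begin{tabular}{lcccccc}
\hline
Censoring proportion $q$&$\le0.5$&0.6&0.7&0.8&0.9&$\to1$\\
\hline
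$\tau$&--&6.95&4.22&3.15&2.55&2.15\\
Best possible, $I^*/I$&1&0.97&0.92&0.87&0.82&0.77\\
Batch Gehan&0.75&0.75&0.75&0.75&0.75&0.75\\
RSGD, $k=50$&0.72&0.72&0.72&0.72&0.72&0.72\\
\hline
\end{tabular}
\end{center}
\end{table}

\subsection{Arbitrarily small efficiency}
Let $\ol G(t)=\exp(-Ae^{t/m})$ with $m>1$, so that censoring is Weibull with a smaller shape parameter. Put $U=Ae^{t/m}$. Then $\mu=U/m$, and under normalized $\nu$ the density of $U$ is proportional to $u^{m-1}\exp\{-u-(u/A)^m\}$. As $A\to\infty$, $U$ converges in law to a gamma variable $U_\infty$ with mean and variance $m$. Taking $\kappa=1$ gives
\[
\limsup_{A\to\infty}I^*/I\le4\,\E(1-U_\infty/m)_+^2\le4/m .
\]
So for each $\xi>0$ there is a single Weibull model in which all admissible scores, of all block sizes, have efficiency below $\xi$.

\section{Discussion}
Under A1--A3, the inefficiency of RSGD has three sources. The first is the finite block size. The second is the choice of the Gehan loss, and another convex loss can remove it. The third is the factor $I^*/I$, which no admissible score removes. Procedures that correct a preliminary estimate with a nonmonotone score are not subject to the bound.

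The losses of Section 3 show that the bound is sharp, but they are not proposed for routine use. They depend on the nuisance distributions, and we have not quantified the block size they need. The lower bound concerns the determinant and the normalized trace of the covariance, not each coefficient separately. We do not know whether it holds without S1. For covariate-dependent censoring, (\ref{curv}) remains necessary, but we have not shown that it is the only further constraint on $J$.

\appendix
\section{Appendix: Proofs}
\subsection{Proof of Theorem \ref{th:structure}}
Limits under expectations in this proof follow from dominated convergence, using the polynomial bound in S1 and the tail conditions in A1, unless another reason is given. The \emph{jump} of $s$ at a tie $e_i=e_j$ is its limit from the side $e_i<e_j$ minus its limit from the side $e_j<e_i$. A tie is \emph{simple} if no other pair of residuals is tied.

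\begin{lem}\label{lem:jump}
At a simple tie $e_i(\beta)=e_j(\beta)$ with $x_i\ne x_j$, the jump equals $K_{ij}(x_i-x_j)$ for some $K_{ij}=K_{ji}\ge0$. The coefficient is continuous in $(\beta,y)$ on the set of such ties.
\end{lem}
\begin{proof}
If $v^T(x_i-x_j)>0$ and $u>0$ is small, then $e_i<e_j$ at $\beta+uv$ and $e_j<e_i$ at $\beta-uv$. By S3, the jump has nonnegative inner product with every such $v$. It is therefore a nonnegative multiple of $x_i-x_j$. Continuity follows from S1.
\end{proof}

\begin{lem}\label{lem:cond}
Fix $x_1,\dots,x_k\in\mathcal X$ and distinct numbers $c_1,\dots,c_k$. Let $\E_c$ denote expectation with $X_i=x_i$, $R_i=c_i$ and independent errors of density $f$. Then
\begin{gather}
\E_c\,s(\beta_0)=0,\label{id0}\\
\sum_{l=1}^k\E_c\{s(\beta_0)\mid\varepsilon_l=t\}=0\qquad\text{for every }t\notin\{c_1,\dots,c_k\}.\label{id1}
\end{gather}
\end{lem}
\begin{proof}
Let $(X,R)$ follow a mixture in which, with probability $u_i$, $X=x_i$ and $R\sim N(c_i,v)$. By S2, $\E s(\beta_0)$ is a homogeneous polynomial in $u_1,\dots,u_k$ that vanishes on the simplex. Its coefficient of $u_1\cdots u_k$ is therefore zero. By symmetry of $s$, the mean is zero when record $i$ is drawn from component $i$ for each $i$. Letting $v\to0$ proves (\ref{id0}).

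Next apply (\ref{id0}) to the error law $(1-u)F+uN(t,v)$, which satisfies A1. Differentiate at $u=0$ and let $v\to0$ to obtain (\ref{id1}).
\end{proof}

In Steps 1--4 the score is evaluated at $\beta_0$.

\medskip\noindent{\it Step 1: there is no jump between two censored records.}
Let $x_i\ne x_j$. In (\ref{id0}) take $c_i=t$ and $c_j=t\pm u$, subtract, and let $u\downarrow0$. Unless both records are censored, the two limits agree. Hence
\[
\E_c\big[K_{ij}\one\{\varepsilon_i>t,\ \varepsilon_j>t\}\big]=0 .
\]
Consider any block with a simple tie between censored records $i$ and $j$. Choose $c_l$ equal to the residual for each other censored record, and above the residual for each failure. Since $f>0$, every neighborhood of this block has positive probability. As $K_{ij}$ is continuous and nonnegative, it vanishes at the block.

\medskip\noindent{\it Step 2: a failure tied with two censored records.}
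Suppose that a failure $l$ and censored records $1,2$ have equal residuals, that there are no further ties, and that $x_1,x_2,x_l$ are not collinear. Write $s_{l12}$ for the limit of $s$ from $e_l<e_1<e_2$, and similarly for the other orders. Step 1 and continuity give $s_{l12}=s_{l21}$ and $s_{21l}=s_{12l}$. Therefore
\begin{equation}\label{mixed}
(s_{l12}-s_{1l2})-(s_{2l1}-s_{21l})=(s_{l21}-s_{2l1})-(s_{1l2}-s_{12l}).
\end{equation}
By Lemma \ref{lem:jump} and continuity, the left side is a multiple of $x_l-x_1$ and the right side is a multiple of $x_l-x_2$. Both sides are thus zero.

\medskip\noindent{\it Step 3: symmetry of $J$.}
For $x\ne x'$ define $J(t,x,x')=k(k-1)\E K_{12}$. Here record 1 is a failure with covariate $x$, record 2 is censored with covariate $x'$, both have residual $t$, and the other records are drawn from the model. Set $J(t,x,x)=0$.

In (\ref{id1}) fix $x_1=x$ and $x_2=x'$, and integrate over $(X_l,R_l)$ for $l\ge3$. Take $c_1=t\pm u$ and $c_2=t\pm2u$. Add the four identities, each multiplied by the product of its two signs, and let $u\downarrow0$. We evaluate the result for each $l$.

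Let $l\ge3$. If $\varepsilon_1<t$ or $\varepsilon_2<t$, the block eventually does not depend on one of $c_1,c_2$, so the contribution is zero. Otherwise records 1 and 2 are censored. If $R_l<t$, the contribution is zero by Step 1. If $R_l>t$, it is the left side of (\ref{mixed}). This is zero, because by A2 $X_l$ is almost surely not on the line through $x$ and $x'$.

Let $l=1$. Only $\varepsilon_2>t$ contributes. For $c_1=t-u$ both records are censored, and there is no jump in $c_2$. For $c_1=t+u$ record 1 fails at $t$, and the jump in $c_2$ is $K_{12}(x-x')$. The term $l=2$ is the same with the roles exchanged. Altogether,
\[
\ol F(t)\{J(t,x,x')-J(t,x',x)\}(x-x')=0 ,
\]
so $J$ is symmetric.

\medskip\noindent{\it Step 4: the projection.}
For $d=0,1$, let $m_d(t,x)$ be $k$ times the mean of $s(\beta_0)$ when record 1 has residual $t$, indicator $d$ and covariate $x$, and the others are drawn from the model. These functions are continuous in $t$ and have polynomial growth.

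In (\ref{id1}) fix $x_1=x$, integrate over $(X_l,R_l)$ for $l\ge2$, and take the jump as $c_1$ increases through $t$. The term $l=1$ gives $\{m_1(t,x)-m_0(t,x)\}/k$. A term $l\ge2$ contributes only when $\varepsilon_1>t$ and $R_l>t$, and it gives
\[
\frac{\ol F(t)}{k(k-1)}\E\{\ol G(t|X')J(t,X',x)(X'-x)\}.
\]
By Step 3, $m_1-m_0=h$.

Integrating (\ref{id0}) in the same way gives
\[
\int_{-\infty}^tm_1(u,x)f(u)\,du+\ol F(t)m_0(t,x)=0\qquad\text{for all }t .
\]
Thus $m_0(-\infty,x)=0$ and $\partial_tm_0=-\lambda h$. It follows that
\[
\psi(Z)=m_\delta(r,X)=\delta h(r,X)-\int_{-\infty}^rh(t,X)\lambda(t)\,dt ,
\]
which is (\ref{rep}). Symmetry of $J$ also gives
\begin{equation}\label{Q}
\E\{h(t,X)\pi(t|X)\}=0,\qquad\E\{h(t,X)X^T\pi(t|X)\}=\E W(t).
\end{equation}

\medskip\noindent{\it Step 5: the slope.}
Let $p_\beta$ be the density of a block when the parameter is $\beta$, with $f$ and the law of $(X,C)$ held fixed. These models satisfy A1, so S2 gives
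\[
\E s(\beta)=\int s(\beta)\,(p_{\beta_0}-p_\beta).
\]
By A1, $p_\beta$ is differentiable in $\beta$. Near $\beta_0$ its derivative is bounded by a function that decreases faster than any power of $|y|$. Also $s(\beta)\to s(\beta_0)$ almost everywhere as $\beta\to\beta_0$. The likelihood score of one record at $\beta_0$ is $-X\{\delta w(r)-\lambda(r)\}=-X\int w\,dM$. Hence $H$ exists, and
\begin{equation}\label{slope}
H=\E\Big\{s(\beta_0)\sum_{i=1}^kX_i^T\int w\,dM_i\Big\}=\E\Big\{\psi(Z)X^T\int w\,dM\Big\}.
\end{equation}
This formula uses only S1--S2. The martingale isometry applies because $h$ has polynomial growth, $\pi\lambda\le f$ and $w\in L^2(F)$. With (\ref{Q}) it gives the equality in (\ref{curv}).

\medskip\noindent{\it Step 6: the inequality.}
Fix $v\in\R^p$ and $u_0>0$. The function $u\mapsto v^Ts(\beta_0+uv)$ is nondecreasing. Its increase over $(0,u_0)$ is therefore at least the sum of its jumps at simple ties between a failure and a censored record. There are $k(k-1)$ ordered pairs to consider.

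Records 1 and 2 are tied at $u$ when $r_2=r_1+uv^T(X_2-X_1)$, and the jump there is $K_{12}|v^T(X_1-X_2)|$. Take expectations and change variables from $r_2$ to $u$. With $t_u=t+uv^T(X_2-X_1)$, we obtain
\begin{multline*}
\frac{v^T\E s(\beta_0+u_0v)}{u_0}\ge\frac{k(k-1)}{u_0}\int_0^{u_0}\!\!\int\E\big[K_{12}\{v^T(X_1-X_2)\}^2\\
\times f(t)\ol G(t|X_1)\,\ol F(t_u)g(t_u|X_2)\big]\,dt\,du .
\end{multline*}
Here $K_{12}$ is evaluated at $\beta_0+uv$, with $(r_1,\delta_1)=(t,1)$ and $(r_2,\delta_2)=(t_u,0)$. This tie is almost surely simple. Let $u_0\downarrow0$. Fatou's lemma and the continuity of $K_{12}$ and $g$ give
\[
v^THv\ge2\int\E\{v^TW(t)v\,\mu(t|X')\}\lambda(t)\,dt .
\]
Since $W$ is symmetric in $X$ and $X'$, this proves (\ref{curv}).\qed

\subsection{Proof of Theorem \ref{th:bound}}
\begin{lem}\label{lem:dual}
The minimum defining $I^*$ is attained and is positive. For every $\xi>0$ there is a $C^1$ function $\phi\ge0$, with compact support in $\{\pi>0\}$, that satisfies (\ref{feas}) and
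\[
\int\phi w\,d\nu>0,\qquad\frac{(\int\phi w\,d\nu)^2}{\int\phi^2d\nu}>I^*-\xi .
\]
\end{lem}
\begin{proof}
Put $I(\kappa)=\int\phi_\kappa^2d\nu$. This function is convex, and it is finite and continuous because $\phi_\kappa\le(1+\kappa)|w|$. We have
\begin{equation}\label{parts}
(\pi^2\lambda)'=\pi^2\lambda\,(w-2\lambda-2\mu),
\end{equation}
and $\pi^2\lambda=f\ol F\,\ol G^2$ vanishes at $\pm\infty$. Hence
\[
\int\pi(w-2\mu)\,d\nu=2\int\pi\lambda\,d\nu>0 .
\]
It follows that $I(\kappa)\to\infty$ as $\kappa\to\infty$, and that $\int\pi\phi_\kappa d\nu>0$ for all $\kappa$. So a minimizer $\kappa^*$ exists and $I^*>0$.

For $\kappa>0$ we have $2\mu\le(1+1/\kappa)w$ on $\{\phi_\kappa>0\}$. Thus we may differentiate under the integral to get $I'(\kappa)=2\int\phi_\kappa(w-2\mu)d\nu$. Either $\kappa^*=0$ or $I'(\kappa^*)=0$. In both cases
\[
\int\phi_{\kappa^*}w\,d\nu=\int\phi_{\kappa^*}^2d\nu=I^* .
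\]
For $u>0$ we have $I'(\kappa^*+u)\ge0$, so $\phi_{\kappa^*+u}+u\pi$ satisfies (\ref{feas}) strictly. This function tends to $\phi_{\kappa^*}$ in $L^2(\nu)$ as $u\downarrow0$. Fix a small $u$, and approximate the function in $L^2(\nu)$ and $L^1(\mu\,d\nu)$ by truncation and smoothing.
\end{proof}

Let $s$ be admissible with $H$ nonsingular, and write $Q(t)=\E W(t)\succeq0$. By Theorem \ref{th:structure}, $H$ is symmetric and positive definite, and
\[
H=\int Qw\lambda\,dt,\qquad\int Q\,(w-2\mu)\lambda\,dt\succeq0 .
\]
Put $\psi^*=(X-\E X)\int\phi_{\kappa^*}dM$. Then $\Cov(\psi^*)=I^*\Sigma$. By (\ref{rep}) and (\ref{Q}),
\[
H^*:=\Cov(\psi,\psi^*)=\int Q\phi_{\kappa^*}\lambda\,dt\ \succeq\ \int Q\{w+\kappa^*(w-2\mu)\}\lambda\,dt\ \succeq\ H .
\]
Projection of $s(\beta_0)$ on sums of functions of single records, followed by the matrix Cauchy--Schwarz inequality, gives
\[
kV\succeq\Cov(\psi)\succeq H^*(I^*\Sigma)^{-1}H^* .
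\]
Since $\det H^*\ge\det H>0$, we obtain $\det\{\Sigma\,\Omega(s)\}\ge(I^*)^{-p}$. This is the efficiency bound. The trace bound follows from the arithmetic--geometric mean inequality.

Finally, $I^*\le I(0)=\int w_+^2d\nu\le I$. Equality throughout holds exactly when $w\ge0$ $\nu$-almost everywhere and the right derivative of $I(\kappa)$ at zero is nonnegative. By monotone convergence of difference quotients, this derivative is $2\int w(w-2\mu)d\nu$, possibly $-\infty$. This proves (\ref{crit}).\qed

\subsection{Proof of Theorem \ref{th:attain}}
Choose $\phi$ by Lemma \ref{lem:dual}. We choose $\alpha,\eta,L,\Gamma_0$ in that order, and then take $k$ large. Until the last step we condition on $\beta^\circ$ and omit the final average over permutations.

Put $\Delta_{ij}=(x_j-x_i)^T\theta$. Away from ties,
\begin{align}
\nabla\ell_{ij}[a]&=\delta_i\one\{e_i<e_j\}\,a(r_i,r_i+\Delta_{ij})(x_i-x_j),\label{grad}\\
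\nabla^2\ell_{ij}[a]&=-\delta_i\one\{e_i<e_j\}\,\partial_2a(r_i,r_i+\Delta_{ij})(x_i-x_j)^{\otimes2}.\label{hess}
\end{align}
The same formulas hold for $a_0$ and $a_1$. The average in (\ref{loss}) contains both orders of $l$ and $i$ with equal weight. Within it, the derivatives of $\ell_{lij}[c]$ may therefore be replaced by (\ref{grad}) and (\ref{hess}) with $c(r_l,\cdot,\cdot)$ in place of $a$, multiplied by $\delta_l\one\{e_l<e_i\}$. We use this form below.

\medskip\noindent{\it Step 1: properties S1 and S2.}
Consider any model satisfying A1, and evaluate the gradients at its true parameter. Condition on the covariates, the censoring times and record $l$. Let $t=\varepsilon_i\wedge\varepsilon_j$. By symmetry of $a$, the sum of (\ref{grad}) over the two orders of $i,j$ is
\[
\operatorname{sign}(\varepsilon_j-\varepsilon_i)\,\one\{t<R_i\wedge R_j\}\,a(t+x_i^T\theta,\,t+x_j^T\theta)\,(x_i-x_j).
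\]
Its mean is zero by exchangeability of $\varepsilon_i$ and $\varepsilon_j$. The same argument applies to $a_0$ and $a_1$. It also applies to the triple term, whose extra factor is $\delta_l\one\{e_l<t\}$. As $\chi_{lij}$ does not depend on $\beta$ or on records $l,i,j$, property S2 follows.

Both $\chi_{lij}$ and $\beta^\circ$ are continuous in $y$, the latter as the unique minimizer of a jointly continuous function on a compact set. The gradient grows at most linearly. Hence S1 holds.

\medskip\noindent{\it Step 2: mean curvature at $\theta=0$.}
Take $(r,\delta,x)$ to have law $P_0$, under which $x$ is independent of $(r,\delta)$. Let $D(\theta)$, $D_0(\theta)$ and $D_1(\theta)$ be the means of the Hessians, away from ties, of $\ell_{ij}[a]+\ell_{lij}[c]$, $\ell_{ij}[a_0]$ and $\ell_{ij}[a_1]$. These Hessians are bounded, and their means are continuous in $\theta$. Define
\[
b_\eta(t)=b(t)+\int_{-\infty}^tc(u,t,t)\,\nu(du).
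\]
Then $b_\eta\to b$ uniformly as $\eta\to0$, with supports in a fixed compact set. By symmetry of $a$ and $c$, and because $c(t,t,t)\pi(t)=2b(t)$,
\[
b_\eta'(t)=2\Big\{\partial_2a(t,t)+\int_{-\infty}^t\partial_3c(u,t,t)\,\nu(du)\Big\}+2b(t)\lambda(t).
\]
Now use (\ref{hess}), the identity $\E(X-X')^{\otimes2}=2\Sigma$, and integration by parts with (\ref{parts}):
\begin{align*}
D(0)&=-\Sigma\int(b_\eta'-2b\lambda)\pi^2\lambda\,dt\\
&=\Sigma\int\{b_\eta(w-2\mu)-2(b_\eta-b)\lambda\}\pi^2\lambda\,dt .
\end{align*}
Thus, by (\ref{feas}),
\begin{equation}\label{D0}
\lim_{\eta\to0}D(0)=\Sigma\int\phi\,(w-2\mu)\,d\nu\succeq0 .
\end{equation}

\medskip\noindent{\it Step 3: mean curvature for all $\theta$.}
Let $(r,\delta,X)$ and $(r',\delta',X')$ be independent with law $P_0$, and let $\Delta=(X'-X)^T\theta$. The function
\[
n(u)=\E\big[\delta\one\{r'>r+u\}\sigma(2r+u)\big]
\]
is nonincreasing, and $n_0:=n(0)>0$. Since $-\partial_2a_0(u,v)=\sigma(u+v)$, restricting to $\Delta\le0$ and using exchangeability of $X,X'$ gives
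\begin{equation}\label{base}
D_0(\theta)=\E\{n(\Delta)(X-X')^{\otimes2}\}\succeq n_0\Sigma\qquad\text{for all }\theta .
\end{equation}
Similarly,
\begin{align*}
D_1(\theta)={}&\E\big[\zeta(\Delta)\,\delta\one\{r'>r+\Delta\}\,|\sigma'(2r+\Delta)|\,(X-X')^{\otimes2}\big]\\
&+\tfrac12\E\big[\zeta'(\Delta)\{n(-\Delta)-n(\Delta)\}(X-X')^{\otimes2}\big].
\end{align*}
The second term is positive semidefinite, because $\zeta'(\Delta)$ has the sign of $\Delta$. The first is positive definite for $\theta\ne0$, because then $\Delta\ne0$ almost surely.

Fix $\alpha>0$. For all sufficiently small $\eta$, we have $D(0)\succ-\frac12\alpha n_0\Sigma$ by (\ref{D0}), and also
\begin{equation}\label{margin}
\pi(v)c(u,u',v)\le2a(u,u')+\alpha a_0(u,u')\qquad\text{for all }u,u',v .
\end{equation}
Indeed, on the support of $c$ the three arguments lie in a fixed compact set and are within $\eta$ of their mean. There the left side is at most $2a(u,u')+o(1)$ by uniform continuity, while $a_0$ is bounded away from zero. Fix such an $\eta$.

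The integrand defining $D(\theta)$ is bounded and vanishes unless $|\Delta_{ij}|\le2$. Since $X-X'$ is bounded and has a density, $D(\theta)\to0$ as $|\theta|\to\infty$. Therefore $D(\theta)\succeq-\frac12\alpha n_0\Sigma$ outside a compact set that does not contain zero. On that set $D_1$ is uniformly positive definite. We can thus choose $L$ so that
\begin{equation}\label{global}
D(\theta)+LD_1(\theta)\succeq-\tfrac12\alpha n_0\Sigma\qquad\text{for all }\theta .
\end{equation}

\medskip\noindent{\it Step 4: convexity for every block.}
Let $\wh P$ be the empirical law of $(r,\delta,x)$ over all $k'$ records. Let $\Gamma$ be its bounded Lipschitz distance from $P_0$, and put $\chi=(1-\Gamma/\Gamma_0)_+$. We have $|\Gamma_{lij}-\Gamma|\le6/k'$, so $\chi_{lij}=\chi+O(1/k)$ uniformly over blocks and triples. If $\Gamma\ge2\Gamma_0$ and $k$ is large, all $\chi_{lij}$ vanish. The loss is then convex, because $a_0$ is positive and decreasing in its second argument.

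Suppose that $\Gamma<2\Gamma_0$. Consider the three Hessian kernels of Step 2, and the functions
\begin{equation}\label{class}
(r,x)\mapsto\one\{r>t+x^T\theta\}\,c(u,u',t+x^T\theta).
\end{equation}
We claim that their sample averages are as close as we wish to their $P_0$ means, uniformly in $\theta,t,u,u'$ and over such blocks, if $\Gamma_0$ is small and $k$ is large.

To see this, fix the censoring indicators. Each kernel is a finite sum of products of factors of four kinds: indicators of half-spaces; continuous functions of the bounded covariates; compactly supported continuous functions of affine forms in the data; and continuous functions of one affine form with finite limits at $\pm\infty$. Only the half-spaces and affine forms depend on $\theta,t,u,u'$. So, to any given uniform accuracy, the kernel is a linear combination of a bounded number of indicators of convex sets, with bounded coefficients. Weak convergence to an absolutely continuous law on a Euclidean space is uniform over measurable convex sets \citep{rao}. Apply this to the convergence of $\wh P^{3}$ to $P_0^{3}$, for each pattern of indicators. Omitting repeated indices changes an average by $O(1/k)$. This proves the claim.

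By the claim, the Hessian of (\ref{loss}) away from ties is uniformly close to
\[
\chi(D+LD_1)+\alpha D_0\succeq\tfrac12\alpha n_0\Sigma ,
\]
where we used (\ref{base}) and (\ref{global}). It is therefore positive definite for small $\Gamma_0$ and large $k$.

Next consider a simple tie $e_i=e_j=t$. From (\ref{grad}), the gradient jumps by $(x_i-x_j)/\{k'(k'-1)\}$ times
\begin{align*}
\alpha(\delta_i+\delta_j)a_0(r_i,r_j)+\frac1{k'-2}\sum_{l\ne i,j}\chi_{lij}\Big[&(\delta_i+\delta_j)(a+La_1)(r_i,r_j)\\
&+(\delta_i+\delta_j)\delta_l\one\{e_l<t\}c(r_l,r_i,r_j)\\
&-\delta_i\delta_j\one\{e_l>t\}c(r_i,r_j,t+x_l^T\theta)\Big].
\end{align*}
The last line comes from triples in which $l$ has the largest residual. Their gradient has direction $x_j-x_l$ on the side $e_i<e_j$ and $x_i-x_l$ on the other side. This is the only negative term. It vanishes unless $\delta_i=\delta_j=1$ and $(r_i,r_j)$ lies in a fixed compact set. In that case, by (\ref{margin}), the $P_0$ mean of (\ref{class}) with $(u,u')=(r_i,r_j)$ is
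\[
\E\{\pi(t+X^T\theta)c(r_i,r_j,t+X^T\theta)\}\le2a(r_i,r_j)+\alpha a_0(r_i,r_j).
\]
The jump coefficient is then at least $\alpha a_0(r_i,r_j)$ minus an error that the claim makes uniformly small. It is positive for small $\Gamma_0$ and large $k$.

For almost every $y$, different pairs of records have different tie hyperplanes, and no pair is tied for all $\theta$. Along any line that meets only simple ties, the derivative of the continuous function (\ref{loss}) is then nondecreasing. Such lines are dense, so the loss is convex. Continuity in $y$ extends convexity to every block. This proves (i).

\medskip\noindent{\it Step 5: the limiting covariance.}
Let the data follow the given nuisance distributions, with $\beta_0\in B$. Let $U$ and $U_0$ be the averages of the gradients at $\beta_0$ of $\ell_{ij}[a+La_1]+\ell_{lij}[c]$ and of $\ell_{ij}[a_0]$. They are U-statistics with mean zero. The kernel of $U$ is bounded, and that of $U_0$ has fourth moment bounded uniformly in $\beta^\circ\in B$. Hence $\sqrt kU$ and $\sqrt kU_0$ have uniformly bounded fourth moments, and
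\[
s_k(\beta_0)=\chi U+\alpha U_0+O(1/k).
\]

First let $\beta^\circ$ be a deterministic sequence tending to $\beta_0$. Then $\chi\to1$ in probability, so $\sqrt k(1-\chi)U\to0$ in $L^2$. The kernels converge in $L^2$ to those for $\beta^\circ=\beta_0$. For the limiting kernel of $U+\alpha U_0$, the mean given record $l$ is zero by Step 1. Since $a_1(t,t)=0$, integrating out record $l$ leaves
\[
\delta_i\one\{r_i<r_j\}\,\wt b(r_i)(X_i-X_j),\qquad\wt b(t)=b_\eta(t)+\alpha a_0(t,t).
\]
Put $\wt\phi=\wt b\pi$. The means of this kernel given record $i$ and given record $j$ are
\[
(X_i-\E X)\,\delta_i\wt\phi(r_i)\qquad\text{and}\qquad-(X_j-\E X)\int_{-\infty}^{r_j}\wt\phi\lambda\,dt .
\]
The projection theorem for U-statistics \citep{hoeffding} therefore gives
\begin{equation}\label{expand}
\sqrt k\,s_k(\beta_0)-\frac1{\sqrt k}\sum_{i=1}^k(X_i-\E X)\int\wt\phi\,dM_i\longrightarrow0\quad\text{in }L^2 .
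\end{equation}
The $m=o(k)$ records that were set aside contribute negligibly to the sum.

The actual $\beta^\circ$ converges in probability to $\beta_0$. Indeed, its convex criterion converges uniformly on $B$ to the mean Gehan loss. At $\beta_0$ that loss has zero gradient and Hessian $\Sigma\int\pi w\,d\nu$, which is positive definite by the proof of Lemma \ref{lem:dual}. Moreover $\beta^\circ$ is independent of the other $k'$ records, and the moment bounds above are uniform on $B$. By conditioning and bounded convergence, (\ref{expand}) holds for this $\beta^\circ$. It also survives the average over permutations, which is a contraction in $L^2$ and fixes the sum.

By (\ref{expand}) and (\ref{slope}),
\[
kV\to\Sigma\int\wt\phi^2d\nu,\qquad H\to\Sigma\int\wt\phi w\,d\nu .
\]
Finally, $\wt\phi\to\phi$ in $L^2(\nu)$ as $\alpha,\eta\to0$, and Step 3 allows both to be arbitrarily small. For small enough values, $\wt I=(\int\wt\phi w\,d\nu)^2/\int\wt\phi^2d\nu$ is positive and exceeds $I^*-\xi$. This proves (ii).\qed

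\medskip
For Remark 2, use the average of $\ell_{ij}[a]$ alone, with a $C^1$ function $\phi$ of any sign that has compact support in $\{\pi>0\}$ and approximates $w$ in $L^2(\nu)$. Steps 1 and 5 apply with $\wt\phi=\phi$. They give a score satisfying S1--S2 with efficiency arbitrarily close to one.

\end{document}
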